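\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tT}{\tilde{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\levy}{L\'{e}vy}

\title{Description Complexity of Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of independent regular values need not be regular. We determine how complex its distribution can be. A \emph{bundle} is a concave non-decreasing function, with values in $[0,1]$, of any number of independent item values in $[0,1]$. If the items have irregularity coefficient at most a fixed $\beta\ge0$, then describing a bundle within \levy{} distance $\eps$ takes $\tT(\eps^{-(1+\beta)/(2+\beta)})$ bits. Thus bundles have the same exponent as a single item only in the regular case $\beta=0$. Learning a bundle from pricing queries, and finding a price within an additive $\eps$ of the optimal revenue, each take $\tT(\eps^{-5/2})$ queries for $\beta\le2$ and $\tT(\eps^{-3+2/(2+\beta)})$ queries for $\beta\geq2$. The sum of two regular values already requires $\Omega(\eps^{-5/2})$ queries to price. The upper bounds follow from an approximate concavity property of bundles that does not depend on the number of items.
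\end{abstract}

\section{Introduction}

Let $F$ be a distribution on $[0,1]$ and let $v(q)=F^{-1}(1-q)$. For $\beta\ge0$, the distribution is \emph{$\beta$-irregular} if
\begin{equation}\label{eq:irr}
\Psi(q)=q\,v(q)+\beta\int_0^q v(s)\,ds \quad\text{is concave on }(0,1).
\end{equation}
The case $\beta=0$ is Myerson's regularity \cite{myerson}, and the condition weakens as $\beta$ grows. The least such $\beta$ is the \emph{irregularity coefficient} of Paes Leme, Sivan, Teng and Worah \cite{description}. We write $S(z)=\Pr[Z\ge z]$ for the \emph{demand curve} of a value $Z$. Where there is a smooth positive density $f$, condition \eqref{eq:irr} reads $-f'S/f^2\le2+\beta$.

Paes Leme et al.\ showed that $\tT(\eps^{-1/2})$ bits describe a regular distribution to accuracy $\eps$, against $\tT(\eps^{-1})$ for a general one. The same bound holds for every constant $\beta$, so by this measure regularity is indistinguishable from its relaxations.

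What a seller prices, however, is often made of several parts, and it is the parts that are assumed to be regular. The monotone hazard rate (MHR) condition passes from independent parts to their sum \cite{bmp}. Regularity does not, and the failure is not bounded by any $\beta$. Let $X\in[0,\frac12]$ have demand curve $\lambda/(\lambda+x)$ on that interval, and let $Y$ be independent and uniform on $[0,\frac12]$. Both are regular. For their sum, at the price $\frac12+t$ with $0<t<\frac12$,
\[
S=2\lambda\ln\frac{\lambda+1/2}{\lambda+t},\qquad -\frac{f'S}{f^2}=\ln\frac{\lambda+1/2}{\lambda+t},
\]
and the last quantity is unbounded as $\lambda,t\to0$.

\paragraph{Describing Bundles} We ask whether a bundle of items with short descriptions has a short description itself, however many items it contains.

\begin{definition}
The class $\B_\beta$ of \emph{bundles} consists of the distributions of $Z=V(X_1,\dots,X_n)$, where $n$ is arbitrary, $X_1,\dots,X_n\in[0,1]$ are independent and $\beta$-irregular, and $V:[0,1]^n\to[0,1]$ is concave and non-decreasing in each coordinate.
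\end{definition}

The items need not be identically distributed. After scaling, the definition covers:
\begin{itemize}
\item additive and budget-additive buyers, $V(x)=\min\{1,\sum_i w_ix_i\}$ with $w_i\geq0$;
\item complements, such as $\min_ix_i$ and $(\prod_ix_i)^{1/n}$;
\item the cost of a shortest path, or the value of a maximum flow, in a network with independent edge weights.
\end{itemize}

We measure complexity as in \cite{description}. The \levy{} distance between $F$ and $G$ is the infimum of the $\eps$ for which $F(z-\eps)-\eps\le G(z)\le F(z+\eps)+\eps$ for all $z$. A class can be \emph{described with $b$ bits} if some list of $2^b$ distributions comes within \levy{} distance $\eps$ of each of its members. Throughout, $\beta$ is fixed and $\eps$ is sufficiently small. Constants, and the powers of $\log(1/\eps)$ hidden by a tilde, may depend on $\beta$. They never depend on $n$ or $V$.

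\begin{theorem}\label{thm:main}
For every fixed $\beta\ge0$, the number of bits needed to describe $\B_\beta$ within \levy{} distance $\eps$ is
\[
\tT\big(\eps^{-(1+\beta)/(2+\beta)}\big).
\]
The lower bound holds for $V(x)=\min\{1,\sum_ix_i\}$, with a number of items that may depend on $\eps$.
\end{theorem}

For regular items the exponent is $1/2$, as for one item. For every $\beta>0$ it is larger, and it approaches the exponent of general distributions as $\beta\to\infty$. Bundling therefore singles out Myerson's condition among its relaxations.

\paragraph{What Remains of Regularity} The upper bound rests on the following property. Below any price that still sells, the demand curve is nearly concave after a power change of variable.

\begin{theorem}\label{thm:structure}
For every $\beta\geq 0$ there is a constant $C_\beta$ with the following property. Let $S$ be the demand curve of a bundle in $\B_\beta$, let $S(b)\ge q>0$ and $0<\delta\le\frac12$, and put
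\[
k=C_\beta\,q^{-(1+\beta)}\ln^{2\beta+3}\frac{2}{q\delta}.
\]
Then there is a concave non-decreasing $\Phi:[0,\infty)\to[0,1]$ such that
\[
0\le S(z)-\Phi\big((b-z)^k\big)\le\delta\qquad\text{for all }z\le b.
\]
\end{theorem}

To prove it we write a bundle as a mixture of MHR distributions. This alone gives nothing, since point masses are MHR. The main step is to show that all components, except for total weight $\delta$, sell at the price $b$ with probability at least $e^{-k}$. The density of such a component cannot fall abruptly before $b$.

\paragraph{Application: Pricing Query Complexity} A pricing query \cite{pricing} posts a price $p$ to a fresh buyer and reveals only whether $Z\ge p$. The items are never observed separately. An algorithm may be adaptive and must succeed with probability $2/3$. It knows $\beta$, but neither $n$ nor $V$.

\begin{theorem}\label{thm:learn}
For every fixed $\beta\geq0$, the number of pricing queries needed to learn a distribution in $\B_\beta$ within \levy{} distance $\eps$ is $\tT(\eps^{-e(\beta)})$, where
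\[
e(\beta)=\max\Big\{\frac52,\ 3-\frac{2}{2+\beta}\Big\}.
\]
\end{theorem}

A mixture of just two regular distributions needs $\Omega(\eps^{-3})$ queries \cite{description}. In contrast, a bundle of any number of regular items is as easy to learn as one item, up to logarithms. Here the exponent starts to grow only at $\beta=2$. The reason is that the additional bits in Theorem~\ref{thm:main} describe prices that rarely sell, where a query has small variance.

\paragraph{Application: Pricing a Bundle} Let $\opt(S)=\max_p pS(p)$, and call $p$ \emph{$\eps$-optimal} if $pS(p)\ge\opt(S)-\eps$. For one regular item such a price can be found with $\tO(\eps^{-2})$ queries, fewer than it takes to learn the distribution \cite{pricing}. This saving is lost as soon as there is a second item.

\begin{theorem}\label{thm:price}
For every fixed $\beta\geq0$, the number of pricing queries needed to find an $\eps$-optimal price for a distribution in $\B_\beta$ is $\tT(\eps^{-e(\beta)})$. Moreover, $\Omega(\eps^{-5/2})$ queries are needed even when $Z\in[0,1]$ is the sum of two independent regular values.
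\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Class & Bits & Queries to learn & Queries to price\\
\midrule
One regular item \cite{description,pricing} & $1/2$ & $5/2$ & $2$\\
Bundles of regular items & $1/2$ & $5/2$ & $5/2$\\
Bundles, $0<\beta\le2$ & $1-\frac{1}{2+\beta}$ & $5/2$ & $5/2$\\[2pt]
Bundles, $\beta>2$ & $1-\frac{1}{2+\beta}$ & $3-\frac2{2+\beta}$ & $3-\frac2{2+\beta}$\\[2pt]
All distributions \cite{description,pricing} & $1$ & $3$ & $3$\\
\bottomrule
\end{tabular}
\caption{Tight exponents of $1/\eps$. The three middle rows are proved here.}
\end{table}

\paragraph{Why Concave Valuations?} Monotonicity alone is no restriction, since every distribution is that of a monotone function of one uniform value. Convexity does not help either: pricing the maximum of two regular values takes $\Omega(\eps^{-3})$ queries \cite{uniform}.

\paragraph{Related Work} The models we use come from \cite{description,pricing}. For bundles of regular or $\beta$-irregular items, the best earlier upper bounds we know of are their bounds for general distributions. Condition \eqref{eq:irr} extends the strong regularity of Cole and Roughgarden \cite{cole} to negative parameters. Schweizer and Szech \cite{szech} characterize strong regularity through the convex transform order, and Lemma~\ref{lem:pareto} below is a version of that characterization. Pricing the grand bundle is of particular interest for an additive buyer with independent regular items, where it earns a constant fraction of the optimal revenue \cite{competition}.

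The closest later work is by Chen, Jin, Lu and Zhang \cite{uniform}, who price the \emph{maximum} of independent values. They obtain $\tT(\eps^{-5/2})$ queries for two MHR values, and $\tT(\eps^{-3})$ for three MHR or two regular values. Two devices that we use appear there: bounding an MHR hazard rate by means of a higher price that still sells, and hiding a bump in a flat revenue curve. Feng and Jin \cite{beyond} give a relaxation of regularity that is preserved by maxima.

For log-concave measures, Pr\'ekopa's theorem \cite{prekopa} gives concavity properties that hold in every dimension. For heavy tails, Borell's theory of convex measures \cite{borell} and the concentration bounds of Barthe, Cattiaux and Roberto \cite{bcr} have parameters that depend on the dimension. We avoid this dependence by combining the classical representation of a Pareto law as a gamma mixture of exponentials with Talagrand's transportation method \cite{talagrand}. Approximating a concave function by bisection is also standard; see Rote \cite{rote} and, for noisy evaluations, Simchowitz et al.\ \cite{simchowitz}.

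\section{Description Complexity of Bundles}\label{sec:description}

Put $\gamma=1+\beta$. Let $\xi,\xi_1,\xi_2,\dots$ be independent Pareto variables with $\Pr[\xi>x]=(1+x)^{-1/\gamma}$ for $x\ge0$.

\begin{lemma}\label{lem:pareto}
A value $X\in[0,1]$ is $\beta$-irregular if and only if it is distributed as $g(\xi)$ for a concave non-decreasing $g:(0,\infty)\to[0,1]$.
\end{lemma}

\begin{proof}
The variable $(1+\xi)^{-1/\gamma}$ is uniform. So the non-decreasing map that sends $\xi$ to $X$ is $g(x)=v(q)$ with $q=(1+x)^{-1/\gamma}$. Differentiating twice in the sense of distributions,
\[
g''(x)=\gamma^{-2}q^{1+2\gamma}\big(qv''(q)+(2+\beta)v'(q)\big)=\gamma^{-2}q^{1+2\gamma}\,\Psi''(q).\qedhere
\]
\end{proof}

In particular, a value in $[0,c]$ is regular if $1/S$ is continuous, strictly increasing and convex on $[0,c]$. In that case $g$ is the inverse of $1/S-1$, continued by the constant $c$.

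We begin with the lower bound. For $\beta=0$ it is Theorem~2.1 of \cite{description}, which gives $2^{\Omega(\eps^{-1/2})}$ regular distributions at pairwise \levy{} distance $\Omega(\eps)$. For $\beta>0$ we use many heavy-tailed items, each cut off at its own cap. A cap leaves a step in the demand curve of the sum, and the other items are usually too small to blur it.

\paragraph{Capped items} Let $\beta>0$ and $\alpha=1/\gamma<1$. For large $n$, set
\begin{equation}\label{eq:params}
w=\frac1{2n},\qquad q=\frac{1-\alpha}{10}\Big(\frac w2\Big)^{\alpha},\qquad a=\frac qn,\qquad z_i=\frac12+iw\quad(0\le i\le n).
\end{equation}
Then $n=\Theta(a^{-(1+\beta)/(2+\beta)})$. Let $U_i=a^\gamma\xi_i$. Its demand curve is $P(x)=a(a^\gamma+x)^{-\alpha}$, and
\begin{equation}\label{eq:P}
a/2\le P(x)\le2a\qquad\text{for }x\in[\tfrac12,1].
\end{equation}
The demand curve $S^\circ$ of $\sum_iU_i$ satisfies, for $x>0$,
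\begin{equation}\label{eq:tail}
S^\circ(x)\le\frac nx\,\E\min\{U_1,x\}\le\frac{q\,x^{-\alpha}}{1-\alpha}.
\end{equation}
Hence $W=U_2+\dots+U_n$ satisfies
\begin{equation}\label{eq:W}
\Pr[W<w/2]\ge0.9.
\end{equation}
For caps $c\in[\frac12,1]^n$ let $X_i=\min\{U_i,c_i\}$, which is $\beta$-irregular by Lemma~\ref{lem:pareto}. Let $S_c$ be the demand curve of $\min\{1,\sum_iX_i\}$. The caps act on it additively.

\begin{lemma}\label{lem:caps}
For $z\in[0,1]$,
\[
S_c(z)=S^\circ(z)-\sum_{i=1}^n\E\big[P(z-W)\,\one\{z-W>c_i\}\big].
\]
\end{lemma}

\begin{proof}
Let $W_i=\sum_{j\ne i}U_j$ and $\mathcal E_i=\{U_i+W_i\ge z>c_i+W_i\}$. The $i$th expectation is $\Pr[\mathcal E_i]$. On $\mathcal E_i$ we have $U_i>\frac12>W_i$, so these events are disjoint. Each of them implies $\sum_jU_j\ge z>\sum_jX_j$.

Conversely, suppose that $\sum_jU_j\ge z>\sum_jX_j$. Then $U_i>c_i$ for some $i$, and $\sum_{j\ne i}X_j<z-c_i\le\frac12$. So no other item reaches its cap, and $\mathcal E_i$ occurs.
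\end{proof}

\begin{theorem}\label{thm:description-lb}
For fixed $\beta>0$, describing the distributions $S_c$ within \levy{} distance $\eps$ requires $\Omega(\eps^{-(1+\beta)/(2+\beta)})$ bits.
\end{theorem}

\begin{proof}
Restrict to $c_i\in\{z_{i-1},z_i\}$. By the Gilbert--Varshamov bound there are $2^{\Omega(n)}$ such vectors, any two of which differ in at least $n/4$ coordinates. For two of them, Lemma~\ref{lem:caps} gives
\[
S_{c'}(z)-S_c(z)=\E[P(z-W)\,s(z-W)],
\]
where $s$ equals the sign of $c_i'-c_i$ on $(z_{i-1},z_i]$ and vanishes outside $(\frac12,1]$. If $c_i\ne c_i'$ and $z\in[z_i-w/2,z_i]$, then \eqref{eq:P} and \eqref{eq:W} show that this difference has absolute value at least $0.9\cdot\frac a2-0.1\cdot2a=\frac a4$. Therefore
\[
\int_0^1|S_{c'}-S_c|\ge\frac n4\cdot\frac w2\cdot\frac a4=\frac a{64}.
\]
If the \levy{} distance is less than $\eta$, then $|S_{c'}(z)-S_c(z)|\le\eta+S_c(z-\eta)-S_c(z+\eta)$, so the integral is at most $3\eta$. All pairwise distances are thus at least $a/192$. Take the largest $n$ for which $a>384\eps$.
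\end{proof}

The rest of this section proves Theorem~\ref{thm:structure} and derives the matching upper bound.

\subsection{A bundle is a mixture of MHR distributions}\label{sec:mixture}

By Lemma~\ref{lem:pareto} we may write $Z=G(\xi_1,\dots,\xi_n)$, where $G(x)=V(g_1(x_1),\dots,g_n(x_n))$ is concave and non-decreasing on $(0,\infty)^n$.

Let $E_1,\dots,E_n$ be standard exponential variables and let $T_1,\dots,T_n$ be gamma variables of shape $1/\gamma$ and rate $1$, all independent. Then $\Pr[E_i/T_i>x]=\E e^{-xT_i}=(1+x)^{-1/\gamma}$, so we may take $\xi_i=E_i/T_i$. For $t\in(0,\infty)^n$, let $\nu_t$ be the product of exponential laws with rates $t_1,\dots,t_n$. Conditioning on $T$ gives
\begin{equation}\label{eq:mixture}
S(z)=\E\,S_T(z),\qquad S_t(z)=\nu_t\{x:G(x)\ge z\}.
\end{equation}
Pr\'ekopa's theorem \cite{prekopa} states that a marginal of a log-concave function is log-concave. The set $\{(x,z):G(x)\ge z\}$ is convex, so each $S_t$ is log-concave in $z$; that is, each component is MHR. Also, $S_t(z)$ is non-increasing in every $t_i$.

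\begin{lemma}\label{lem:power}
If $S_t(b)\ge e^{-K}$ and $k\ge K+1$, then $\Phi_t(y)=S_t(b-y^{1/k})$ is concave and non-decreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
The function $L(x)=-\ln S_t(b-x)$ is convex and non-increasing on $[0,\infty)$, with values in $[0,K]$. For $x>0$ let $h(x)$ be minus its right derivative. Then $h$ is non-negative and non-increasing, and $xh(x)\le L(0)-L(x)\le K$. The right derivative of $\Phi_t$ at $y=x^k$ is
\[
\frac{h(x)}k\cdot x^{1-k}e^{-L(x)}.
\]
The second factor has logarithmic derivative $h(x)-(k-1)/x\le0$. Both factors are thus non-increasing, and $\Phi_t$ is concave on $(0,\infty)$. Since $\Phi_t$ is non-decreasing, concavity extends to the endpoint $0$.
\end{proof}

\subsection{Almost every component sells}

We now show that the hypothesis of Lemma~\ref{lem:power} holds for most $t$. The idea is that any non-negligible set of rates contains a vector close to a typical one, in a sense that keeps the two product measures comparable.

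A set $A\subseteq(0,\infty)^n$ is an \emph{up-set} if it is closed under increasing coordinates. For $r\ge0$ let $\omega(r)=\min\{r,r^2\}$. The next proof uses Talagrand's coupling and his entropy formula for the exponential law \cite{talagrand}. Hardy-type estimates then convert that formula into a bound on \emph{ratios} of coordinates.

\begin{lemma}\label{lem:coupling}
Let $E=(E_1,\dots,E_n)$, and let $A$ be a Borel up-set with $\Pr[E\in A]\ge\delta>0$. There is a random vector $Y$, a function of $E$, such that almost surely $Y\in A$ and $Y\ge E$, and for every $u\ge1$,
\[
\Pr\Big[\sum_{i=1}^n\omega\Big(\frac{Y_i}{E_i}-1\Big)\ge u\Big]\le\frac{64(3+\ln u)\ln(1/\delta)}u .
\]
\end{lemma}

\begin{proof}
\emph{One coordinate.} Let $\rho(y)e^{-y}$ be a probability density on $(0,\infty)$, with $\rho$ bounded and non-decreasing. Let $D=\int\rho(y)\ln\rho(y)\,e^{-y}dy$ be its relative entropy. Put $j_0=\inf\{y:\rho(y)>0\}$ and $H(y)=-\ln\int_y^\infty\rho(s)e^{-s}ds$. Almost everywhere on $(j_0,\infty)$ we have $\rho(y)/\sup\rho\le H'(y)\le1$. So $J=H^{-1}$ is locally Lipschitz on $(0,\infty)$, and
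\[
J(x)=x+j_0+\int_0^xd(s)\,ds,\qquad\text{where }d=J'-1\ge0 .
\]
The variable $J(E_1)$ has density $\rho(y)e^{-y}$. We claim that $r=J(E_1)/E_1-1$ satisfies
\begin{equation}\label{eq:onedim}
\E\min\{\omega(r),u\}\le64(3+\ln u)D .
\end{equation}

We have $\rho(J(x))e^{-J(x)}J'(x)=e^{-x}$ almost everywhere, and $\E[J(E_1)-E_1]=j_0+\E d(E_1)$ by Fubini's theorem. Hence
\begin{equation}\label{eq:entropy}
D=j_0+\E\big[d(E_1)-\ln(1+d(E_1))\big]\ge j_0+\tfrac14\,\E\,\omega(d(E_1)).
\end{equation}
Let $d_1=d\,\one\{d\le1\}$ and $d_2=d-d_1$. Then $r=r_1+r_2$, where
\[
r_1=\int_0^1d_1(sE_1)\,ds,\qquad r_2=\frac{\mu(E_1)}{E_1},\qquad\mu(x)=j_0+\int_0^xd_2(s)\,ds .
\]
By \eqref{eq:entropy}, $\E d_1(E_1)^2\le4D$ and $\E\mu(E_1)=j_0+\E d_2(E_1)\le4D$.

For $0<s\le1$, a change of variable gives $\E d_1(sE_1)^2\le\E d_1(E_1)^2/s$. Minkowski's inequality then gives $\E r_1^2\le16D$.

Since $\mu$ is non-decreasing, $\mu(1)\le e\,\E\mu(E_1)\le4eD$. Separating the cases $E_1\le1$ and $E_1>1$, we get for $s>0$
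\[
\Pr[r_2>s]\le\Pr[E_1<\mu(1)/s]+\Pr[\mu(E_1)>s]\le16D/s .
\]
Consequently
\[
\E\min\{\omega(r_2),u\}=\int_0^12s\Pr[r_2>s]\,ds+\int_1^u\Pr[r_2>s]\,ds\le16D(2+\ln u).
\]
As $\omega(r_1+r_2)\le4\omega(r_1)+4\omega(r_2)$, this proves \eqref{eq:onedim}.

\emph{All coordinates.} We construct $Y$ with the law of $E$ conditioned on $A$, one coordinate at a time. Let
\[
\pi_i(y_1,\dots,y_i)=\Pr[(y_1,\dots,y_i,E_{i+1},\dots,E_n)\in A].
\]
Given $Y_{<i}$, the coordinate $Y_i$ must have density $\rho_i(y)e^{-y}$ with $\rho_i(y)=\pi_i(Y_{<i},y)/\pi_{i-1}(Y_{<i})$. This function is bounded, and it is non-decreasing because $A$ is an up-set. Let $J_i$ and $D_i$ be the corresponding map and entropy, and set $Y_i=J_i(E_i)\geq E_i$.

By the chain rule for relative entropy, $\sum_i\E D_i=\ln(1/\Pr[E\in A])\le\ln(1/\delta)$. Apply \eqref{eq:onedim} conditionally on $E_{<i}$ and sum over $i$. The expectation of $\min\{\sum_i\omega(Y_i/E_i-1),u\}$ is then at most $64(3+\ln u)\ln(1/\delta)$, and Markov's inequality finishes the proof.
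\end{proof}

\begin{lemma}\label{lem:survive}
Let $S(b)\ge q>0$ and $0<\delta\le\frac12$, and put $\ell=\ln\frac2{q\delta}$. Then
\[
\Pr\big[S_T(b)<e^{-K}\big]\le\delta\qquad\text{for }K=C'_\beta\,q^{-\gamma}\ell^{2\gamma+1},
\]
where $C'_\beta$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Note that $\ell>1$. Let $u=C\ell^2/q$, where the absolute constant $C\ge1$ is large enough that the bound in Lemma~\ref{lem:coupling} is at most $q/4$. Put $Q=(4u)^\gamma$ and $K=6Q\ell$. Suppose that the up-set $A=\{t:S_t(b)<e^{-K}\}$ has $\Pr[T\in A]>\delta$.

\emph{Two nearby rate vectors.} The variable $T_i^{1/\gamma}$ has density proportional to $e^{-s^\gamma}$ on $(0,\infty)$, which is log-concave. Its cumulative hazard function is therefore convex, and the inverse $\chi$ of that function is concave and increasing with $\chi(0)=0$. Thus $T_i$ is distributed as $\chi(E_i)^\gamma$, and $1\le\chi(y)/\chi(x)\le y/x$ for $y\ge x>0$.

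Apply Lemma~\ref{lem:coupling} to the preimage of $A$ under the coordinatewise map $x\mapsto\chi(x)^\gamma$. By \eqref{eq:mixture}, the event $S_T(b)\ge q/2$ has probability at least $q/2>q/4$. So some outcome of the coupling gives vectors $t,t'$ and numbers $r_i\ge0$ with
\[
S_t(b)\ge q/2,\qquad t'\in A,\qquad 1\le t_i'/t_i\le(1+r_i)^\gamma,\qquad\sum_i\omega(r_i)\le u .
\]
Let $\theta_i=t_i'/t_i-1$. If $r_i\le1$, then $\theta_i\le2^\gamma r_i$ by convexity. Otherwise $1<r_i\le u$, and $\theta_i\le(2r_i)^\gamma\le2^\gamma u^{\gamma-1}r_i$. In both cases $\omega(\theta_i)\le4^\gamma u^{\gamma-1}\omega(r_i)$. Hence
\[
\sum_i\omega(\theta_i)\le Q,\qquad\max_i\theta_i\le Q,\qquad\sum_i\theta_i^2\le Q^2 .
\]

\emph{Change of measure.} The log-likelihood ratio of the two product measures is
\[
\Lambda(x)=\ln\frac{d\nu_t}{d\nu_{t'}}(x)=\sum_i\big(\theta_i-\ln(1+\theta_i)\big)+\sum_i\theta_i(t_ix_i-1).
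\]
The first sum is at most $\sum_i\omega(\theta_i)\le Q$. Under $\nu_t$ the variables $t_ix_i$ are independent standard exponentials, and $\E e^{s(E_1-1)}=e^{-s}/(1-s)\le e^{s^2}$ for $0\le s\le\frac12$. It follows that $\int e^{\Lambda/(2Q)}d\nu_t\le e^{1/2+1/4}<e$. For $\lambda=2Q\ln(4e/q)$, Markov's inequality gives $\nu_t\{\Lambda>\lambda\}\le q/4$. Therefore
\[
S_{t'}(b)\ge e^{-\lambda}\,\nu_t\{G\ge b,\ \Lambda\le\lambda\}\ge\frac q4\,e^{-\lambda}\ge e^{-3Q\ln(4e/q)}\ge e^{-K},
\]
where the last step uses $\ln(4e/q)\le2\ell$. This contradicts $t'\in A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $K$ from Lemma~\ref{lem:survive} and $C_\beta=C'_\beta+1$, so that $k\ge K+1$. Define
\[
\Phi(y)=\E\big[S_T(b-y^{1/k})\,\one\{S_T(b)\ge e^{-K}\}\big].
\]
By Lemma~\ref{lem:power} this function is concave and non-decreasing. The components of \eqref{eq:mixture} that it omits have total weight at most $\delta$.
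\end{proof}

\subsection{Learning a bundle from an approximate oracle}

Assume that $\eps$ is a power of two. An \emph{approximate oracle} takes a price $z$ and returns a multiple $\hat S(z)\in[0,1]$ of $\eps$ with $|\hat S(z)-S(z)|\le\eps$. We store its answers, and set $\hat S(0)=1$ and $\hat S(1+\eps)=0$. Let $q_*$ be the power of two with $\eps^{1/(2+\beta)}\le q_*<2\eps^{1/(2+\beta)}$. For small $\eps$ we have $2\eps\le q_*\le\frac12$. The numbers $q=\frac12,\frac14,\dots,q_*$ are called \emph{levels}.

\begin{theorem}\label{thm:oracle}
There is a deterministic algorithm that, given an approximate oracle for a distribution in $\B_\beta$, learns it within \levy{} distance $42\eps$. It makes $\tO(1)$ initial calls. After that, for each level $q$, it makes $\tO(q^{-\beta/2}\eps^{-1/2})$ calls at prices where it knows that $S\le3q$.
\end{theorem}

\begin{proof}
As in \cite{description}, we first divide the prices into bands on which $S$ varies by a constant factor.

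\paragraph{Step 1} For each level $q$, use binary search over the multiples of $\eps$ to find $b_q$ with $\hat S(b_q)\ge q>\hat S(b_q+\eps)$. This does not require $\hat S$ to be monotone, and takes $\tO(1)$ calls in total. Put $b_1=-\eps$. The \emph{band} of level $q$ is $I_q=[b_{2q}+\eps,\,b_q-\eps]$, which may be empty. We have $S(b_q)\ge q/2$, and $S\le3q$ on $[b_{2q}+\eps,\infty)$.

\paragraph{Step 2} Fix a nonempty band $I_q$. Apply Theorem~\ref{thm:structure} at the price $b_q$, with sale probability $q/2$ and $\delta=\eps$. This gives a known $k=\tO(q^{-1-\beta})$ and an unknown concave $\Phi$. We work in the variable $y=(b_q-z)^k$, in which the oracle evaluates $\Phi$ within $2\eps$.

Let $y_j=2^{-j}(b_q-b_{2q}-\eps)^k$ and $M=\lceil k\log_2(1/\eps)\rceil$. Since $y_M\le\eps^k$, the \emph{cells} $[y_j,2y_j]$, $1\le j\le M$, cover the band. For an interval $I=[l,r]$ define
\[
\Gamma(I)=\Phi\Big(\frac{l+r}2\Big)-\frac{\Phi(l)+\Phi(r)}2 .
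\]
Three calls estimate $\Gamma(I)$ within $4\eps$. Starting from each cell, bisect an interval whenever its estimate exceeds $5\eps$.

A final interval has $\Gamma\le9\eps$, and a concave function stays within $2\Gamma$ of its chord. So interpolating the answers at the endpoints of the final intervals, linearly in $y$, approximates $S$ within $18\eps+2\eps+\eps=21\eps$ on $I_q$.

It remains to count the bisected intervals, each of which has $\Gamma>\eps$. Write $\Phi'$ for the right derivative and $\Delta_j=\Phi(y_j)-\Phi(y_{j+1})$. By concavity,
\[
\Gamma([l,r])\le\frac{r-l}4\big(\Phi'(l)-\Phi'(r)\big),\qquad\Phi'(y_j)\le\frac{2\Delta_j}{y_j}.
\]
Since $\Phi'\geq0$, the values of $\Gamma$ on the $2^d$ dyadic intervals of depth $d$ in cell $j$ sum to at most $2^{-d}\Delta_j$. The number of bisections in that cell is therefore at most
\[
\sum_{d\ge0}\min\{2^d,\ 2^{-d}\Delta_j/\eps\}\le4\sqrt{\Delta_j/\eps}.
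\]
Now $\sum_j\Delta_j\le\Phi(y_0)\le3q$. By Cauchy--Schwarz, the number of calls for the band is
\[
O\big(M+\sqrt{Mq/\eps}\big)=\tO\big(q^{-1-\beta}+q^{-\beta/2}\eps^{-1/2}\big)=\tO\big(q^{-\beta/2}\eps^{-1/2}\big),
\]
where the last step uses $q^{2+\beta}\ge\eps$.

\paragraph{Step 3} Beyond $b_{q_*}$ we use only monotonicity. For each $s=\eps,2\eps,\dots,q_*$, a binary search between $b_{q_*}$ and $1+\eps$ finds $b'_s$ with $\hat S(b'_s)\ge s>\hat S(b'_s+\eps)$. This takes $\tO(q_*/\eps)=\tO(q_*^{-\beta/2}\eps^{-1/2})$ calls. They are all at prices at least $b_{q_*}+\eps$, where $S\le3q_*$.

\paragraph{Step 4} Call a distribution on $[0,1]$ \emph{consistent} if its demand curve is within $\eps$ of every answer, and within $21\eps$ of the interpolant on every band. The true distribution is consistent. Output a consistent distribution, chosen by a fixed rule.

It suffices to show that any two consistent demand curves satisfy
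\[
S_2(z+2\eps)\le S_1(z)+42\eps\qquad\text{for all }z .
\]
This is clear if $z\le0$ or if $z$ lies in a band. Any other $z\le b_{q_*}+\eps$ lies in $[b_q-\eps,b_q+\eps]$ for some level $q$. The answer at $b_q+\eps$ then gives $S_2(z+2\eps)\le S_1(z)+2\eps$.

Finally let $z>b_{q_*}+\eps$, and let $s$ be the least multiple of $\eps$ that exceeds $S_1(z)+\eps$. If $s>q_*$, then $S_2(z)\le q_*+\eps\le s+\eps$. Otherwise $S_1(b'_s)\ge s-\eps>S_1(z)$, so $b'_s<z$ and $S_2(z+\eps)\le S_2(b'_s+\eps)\le s+\eps$. In both cases we conclude from $s+\eps\le S_1(z)+3\eps$.
\end{proof}

\paragraph{Putting it all together} The output is determined by the sequence of oracle answers, each of which has $O(\log(1/\eps))$ bits. The number of answers is
\[
\tO\big(q_*^{-\beta/2}\eps^{-1/2}\big)=\tO\big(\eps^{-(1+\beta)/(2+\beta)}\big).
\]
Rescaling $\eps$ by a constant gives the upper bound in Theorem~\ref{thm:main}. The lower bound is Theorem~\ref{thm:description-lb} for $\beta>0$, and the single-item bound of \cite{description} for $\beta=0$.

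\section{Pricing Query Complexity of Learning a Bundle}\label{sec:learn}

We next implement the oracle with pricing queries. Spending $\tO(\eps^{-2})$ queries on every call would be optimal only for $\beta=0$, so we use the known bound on the sale probability at each call.

\begin{theorem}\label{thm:upper}
For a distribution in $\B_\beta$, $\tO(\eps^{-e(\beta)})$ pricing queries suffice to learn it within \levy{} distance $\eps$, and to find an $\eps$-optimal price.
\end{theorem}

\begin{proof}
Suppose that $S(z)\le3q$ with $q\ge\eps$. By Bernstein's inequality, $O(q\eps^{-2}\log(1/\eps))$ queries at $z$ estimate $S(z)$ within $\eps/2$, except with probability $\eps^2$. Rounding gives a valid oracle answer. Answer the calls of Theorem~\ref{thm:oracle} in this way, with $q=1$ for the initial calls.

While the answers are valid, the algorithm makes $O(1/\eps)$ calls. So the probability that some answer is the first invalid one is $O(\eps)$. If all are valid, the number of pricing queries is
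\[
\tO(\eps^{-2})+\sum_{\text{levels }q}\tO\big(q^{1-\beta/2}\eps^{-5/2}\big),
\]
and we stop the algorithm if it exceeds this budget. For $\beta\le2$ each term is $\tO(\eps^{-5/2})$. For $\beta>2$ the level $q_*$ dominates and contributes $\tO(\eps^{-3+2/(2+\beta)})$.

To price, suppose that the learned demand curve $S'$ is at \levy{} distance less than $\eta$ from $S$. For any $p\in[0,1]$, the price $\max\{p-\eta,0\}$ earns at least $pS'(p)-2\eta$ under $S$. By symmetry, $\opt(S')\ge\opt(S)-2\eta$. Lowering an optimal price for $S'$ in this way therefore gives a $4\eta$-optimal price for $S$.
\end{proof}

The last paragraph also shows that learning is at least as hard as pricing. To finish Theorems~\ref{thm:learn} and~\ref{thm:price}, it is enough to prove the lower bounds for pricing.

\section{Pricing a Bundle}

Both constructions start from a bundle with many nearly optimal prices and improve the revenue at one of them. We use the usual information-theoretic argument (compare \cite{pricing,uniform}). Changing one item affects the bundle at many prices, so we state it in a form that allows the perturbations to overlap.

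\begin{lemma}\label{lem:needles}
Let $S_0,S_1,\dots,S_m$ be demand curves of distributions on $[0,1]$, and put $D_j=S_j-S_0$. Suppose that, for all $j\ge1$ and all $z$:
\begin{itemize}
\item $D_j(z)\ge0$ and $\sum_iD_i(z)\le\eta$;
\item $S_j(z)(1-S_j(z))\ge\sigma>0$ whenever $D_j(z)\ne0$;
\item $\opt(S_j)\ge\opt(S_0)+2\eps$.
\end{itemize}
If $m\ge6\eta/\eps$, then an algorithm that finds an $\eps$-optimal price with probability $2/3$ on each $S_j$ needs at least $m\sigma/(2\eta^2)$ pricing queries.
\end{lemma}

\begin{proof}
Suppose that the algorithm makes at most $N$ queries, and let $\mathbb P_j$ be the law of its transcript and output under $S_j$. An $\eps$-optimal price $p$ for $S_j$ has $D_j(p)\ge\eps$. So a given price is $\eps$-optimal for at most $\eta/\eps\le m/6$ indices $j\geq1$. It follows that the total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at least $\frac23-\frac16=\frac12$ on average over $j$. Pinsker's inequality and convexity give $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge m/2$.

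The divergence of a Bernoulli law with mean $x$ from one with mean $y$ is at most $(x-y)^2/(y(1-y))$. By the chain rule, each query adds at most $\sup_z\sum_jD_j(z)^2/\sigma\le\eta^2/\sigma$ to the sum. Hence $N\eta^2/\sigma\ge m/2$.
\end{proof}

\subsection{Two regular items}

Where a single item has a flat revenue curve, its regularity constraint is tight and leaves no room for a bump. We show that a sum can have a flat revenue curve while one of its items is strictly regular.

\begin{theorem}\label{thm:two}
Finding an $\eps$-optimal price for a sum $X+Y\in[0,1]$ of two independent regular values requires $\Omega(\eps^{-5/2})$ pricing queries.
\end{theorem}

\begin{proof}
We construct $X\in[0,3]$ and $Y\in[0,1]$, and divide all values by $4$ at the end. Let $Y$ be the minimum of $1$ and a uniform variable on $[0,2]$. It is regular and has an atom of mass $\frac12$ at $1$. Put $M(s)=\E e^{sY}\ge e^s/2$, and define
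\[
\tau(x)=\int_0^\infty\frac{e^{-sx}}{M(s)}\,ds\qquad(x>-1).
\]
This function is smooth, with $\tau>0$ and $\tau'<0$. By Fubini's theorem,
\begin{equation}\label{eq:deconv}
\E\,\tau(z-Y)=\int_0^\infty e^{-sz}ds=\frac1z\qquad(z>0).
\end{equation}

We claim that $(1/\tau)''>0$. Fix $x$, and let $\zeta>0$ have density proportional to $e^{-sx}/M(s)$. This density is strictly log-concave because $\ln M$ is strictly convex. So $\zeta$ has a strictly increasing hazard rate, which implies $\E(\zeta-s)_+<\E\zeta\cdot\Pr[\zeta>s]$ for $s>0$. Integrating over $s$ gives $\E\zeta^2<2(\E\zeta)^2$. As $\E\zeta=-\tau'/\tau$ and $\E\zeta^2=\tau''/\tau$, this says $\tau\tau''<2(\tau')^2$, which is the claim.

Let $R=1/\tau(0)$, and let $X_0\in[0,3]$ have demand curve $R\tau$ on $[0,3]$, with an atom at $3$. It is regular, and its demand curve is at most $R\tau$ on all of $(-1,\infty)$. By \eqref{eq:deconv}, the demand curve $S_0$ of $X_0+Y$ satisfies $zS_0(z)\le R$ for $z>0$, with equality on $[1,3]$. In particular $\opt(S_0)=R=S_0(1)<1$.

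Fix a smooth $\psi$ that vanishes outside $(-1,1)$ and has $0\le\psi\le\psi(0)=1$. Let $h=1/(2m)$ and $x_j=1+(2j-1)h$ for $1\le j\le m$. Let $X_j\in[0,3]$ have demand curve
\[
R\tau(x)+\kappa h^2\,\psi\Big(\frac{x-x_j}h\Big)\qquad(0\le x\le3).
\]
The added term and its first two derivatives are $O(\kappa)$, uniformly in $m$ and $j$. The inequalities $\tau'<0$ and $(1/\tau)''>0$ are strict on the compact interval $[0,3]$. So for a small absolute constant $\kappa>0$, each $X_j$ is well defined and regular.

Let $S_j$ be the demand curve of $X_j+Y$. Then
\[
D_j(z)=\kappa h^2\,\E\,\psi\Big(\frac{z-Y-x_j}h\Big)\ge0 .
\]
The bumps occupy disjoint subintervals of $[1,2]$, so $\sum_jD_j\le\kappa h^2$. Each $D_j$ vanishes outside $[1,3]$, and there $S_j\in[R/3,R+\kappa]$ is bounded away from $0$ and $1$ for small $\kappa$. The atom of $Y$ gives $D_j(x_j+1)\ge\kappa h^2/2$. Since $x_j+1\in[2,3]$, we get $\opt(S_j)\ge R+\kappa h^2$.

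After dividing values by $4$, the gain in revenue is at least $\kappa h^2/4$. Take the largest $m$ for which this is at least $2\eps$, so that $m=\Theta(\eps^{-1/2})$. Lemma~\ref{lem:needles} applies with $\eta=\Theta(\eps)$ and $\sigma=\Omega(1)$.
\end{proof}

Regular items are $\beta$-irregular for every $\beta\ge0$, so this bound holds for every class $\B_\beta$.

\subsection{Many irregular items}

For $\beta>2$ a stronger bound comes from the capped items of Section~\ref{sec:description}. We choose the caps greedily, so that the revenue curve returns to nearly the same height many times.

\begin{theorem}\label{thm:many}
For fixed $\beta\ge2$, finding an $\eps$-optimal price for a distribution in $\B_\beta$ requires $\Omega(\eps^{-3+2/(2+\beta)})$ pricing queries. This holds for $V(x)=\min\{1,\sum_ix_i\}$, with a number of items that depends on $\eps$.
\end{theorem}

\begin{proof}
Use the parameters \eqref{eq:params}; now $\alpha\le\frac13$. Terms $o(1)$ refer to $n\to\infty$. Put $R=0.95q$. By \eqref{eq:tail}, for any caps and $z\in[0,1]$,
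\begin{equation}\label{eq:rev}
zS_c(z)\le zS^\circ(z)\le1.5\,q\,z^{1-\alpha}.
\end{equation}
Since $1.5\cdot2^{-2/3}<0.95$, every price $z\le\frac12$ earns less than $R$.

\paragraph{Step 1} Start with all caps equal to $1$, and call an item \emph{free} while its cap is $1$. For $i=1,\dots,n$, round $i$ repeats the following \emph{move} as long as $z_iS_c(z_i)>R$: lower the cap of one free item to $z_{i-1}$.

We never run out of free items. Indeed, if at least $2n/3$ caps are at most $z_{i-1}$, then Lemma~\ref{lem:caps}, \eqref{eq:W} and \eqref{eq:rev} give
\[
z_iS_c(z_i)\le1.5\,q\,z_i^{1-\alpha}-\frac{2n}3\cdot0.9\,z_iP(z_i)=(0.9+o(1))\,q\,z_i^{1-\alpha}<R .
\]
So at least $n/4$ items stay free. Let $S_0$ be the final demand curve.

By Lemma~\ref{lem:caps}, a move in round $i$ does not affect prices $z\le z_{i-1}$. By \eqref{eq:P} and \eqref{eq:W}, it lowers the revenue at $z_i$ by at least $\frac12\cdot0.9\cdot\frac a2=0.225a$, and the revenue at any price by at most $2a$. When round $i$ starts, the price $z_{i-1}$ earns at most $R$, so every price in $[z_{i-1},z_i]$ earns at most $R+2Rw\le R+a$. We draw four conclusions.
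\begin{itemize}
\item $\opt(S_0)\le R+a$.
\item Each round has at most $5$ moves.
\item If round $i$ has a move, then $z_iS_0(z_i)>R-2a$.
\item There are at least $n/50$ moves. This is because the revenue at the price $1$ starts at $S^\circ(1)\ge1-(1-P(1))^n=(1-o(1))q$ and ends at most at $0.95q$.
\end{itemize}

\paragraph{Step 2} Divide the moves, in order, into $m=\Omega(n)$ groups of $20$, ignoring any remainder. Suppose that the last move of group $j$ is in round $i$. Starting from the caps of $S_0$, raise the $20$ caps of this group to $z_i$, and call the resulting demand curve $S_j$.

By Lemma~\ref{lem:caps}, raising a cap from $c$ to $c'$ adds
\begin{equation}\label{eq:raise}
\E\big[P(z-W)\,\one\{c<z-W\le c'\}\big]
\end{equation}
to the demand at $z\in[0,1]$. Thus $D_j\ge0$, and each of the $20$ items adds at least $0.225a$ to the revenue at $z_i$. Hence
\[
\opt(S_j)\ge R-2a+4.5a\ge\opt(S_0)+a .
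\]

\paragraph{Step 3} We check the other hypotheses of Lemma~\ref{lem:needles}. A point of $(z_{i-1},z_i]$ lies in an interval $(c,c']$ of a group only if the first move of that group is in a round at most $i$ and its last move is in a round at least $i$. At most two groups have this property, since no group fits inside one round. Each point therefore lies in at most $40$ of the intervals, and \eqref{eq:raise} and \eqref{eq:P} give $\sum_jD_j\le80a$.

Each $D_j$ vanishes outside $(\frac12,1]$. On that interval $S_j\le S^\circ(\frac12)\le2q=o(1)$. Also $S_j\ge S_0(1)\ge q/5$, because one of the free items equals $1$ with probability at least $1-(1-P(1))^{n/4}$. So we may take $\sigma=q/10$.

Choose the largest $n$ with $a\ge2\eps$. Then $a=\Theta(\eps)$, and Lemma~\ref{lem:needles} gives the lower bound
\[
\Omega\Big(\frac{nq}{a^2}\Big)=\Omega\Big(\frac{n^2}a\Big)=\Omega\big(\eps^{-1-2(1+\beta)/(2+\beta)}\big)=\Omega\big(\eps^{-3+2/(2+\beta)}\big).\qedhere
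\]
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:two} and~\ref{thm:many} prove Theorem~\ref{thm:price}. With the reduction from pricing to learning in Section~\ref{sec:learn}, they also prove Theorem~\ref{thm:learn}.

\end{document}
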